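\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Enc}{\texttt{Enc}}

\title{Individual Charging Beyond Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique of Kaplan, Mansour and Stemmer [COLT 2021] charges each individual only for the counting queries she affects. We ask how far this principle extends to nonlinear queries. Consider $m$ arbitrarily overlapping subpopulations of a domain $X$, and an arbitrary sensitivity-1 statistic of each. We release all $m$ statistics with $(\eps,\delta)$-differential privacy, so that a subpopulation with $n_i$ records gets error $\zeta n_i+L^{O(1/\zeta)}$. Here $\zeta>0$ is arbitrary and $L\approx\frac1\eps\log(m|X|/\delta)$. The same algorithm answers $m$ monotone submodular queries, such as distinct counts and matroid ranks, up to a factor $1\pm\zeta$ and the same additive error. Earlier general bounds were polynomial in the size of the whole database or in the amount of overlap.

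For subpopulations we prove that the exponent $\Theta(1/\zeta)$ is optimal. Thus error sublinear in $n_i$ is achievable, but error $n_i^{0.99}\,\mathrm{poly}(L)$ is not. In contrast, error $\sqrt{n_i}\,\mathrm{poly}(L)$ is known both for overlapping counting queries and for nonlinear queries on a single population.
\end{abstract}

\section{Introduction}

Differential privacy limits how much the outcome of an analysis may depend on one record. In this paper a database is a subset $S$ of a domain $X$ of size $N$. Multisets of at most $n$ records are covered by numbering repeated records, which replaces $X$ by $X\times[n]$.

\begin{definition}[\cite{DMNS}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal A(S)\in F]\le e^\eps\Pr[\mathcal A(S')\in F]+\delta$ for all events $F$ and all $S,S'$ that differ by the addition or removal of one record.
\end{definition}

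Analyses of disjoint subpopulations cost no more than a single analysis~\cite{McS}. The subpopulations of interest, however, usually overlap. If a record belongs to $k$ of them, composition makes the error grow like $\sqrt k$, and small subpopulations are lost in the noise. Throughout, $m$ is the number of queries, $\beta$ is the failure probability, and
\[L=\frac1\eps\ln\frac{mN}{\beta\delta}.\]

\paragraph{Individual charging.}
The sparse vector technique~\cite{DNRRV} pays only for queries that cross a threshold. Kaplan, Mansour and Stemmer~\cite{KMS} refined it by keeping a counter for each individual. Their algorithm \texttt{ThresholdMonitor} charges a query only to the individuals it counts, and deletes those whose budget is spent. Building on this idea, Ghazi et al.~\cite{PREM} showed that overlap is almost free for counting queries. Each of $m$ such queries can be answered with error $\zeta f(S)+L^{O(1)}/\zeta$, regardless of the size of the database.

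The original sparse vector technique handles any query of sensitivity 1, whereas these refinements use linearity. For general sensitivity-1 queries on $n$ records, the known bound is $\sqrt n\,L^{O(1)}$~\cite{DRV}. It says nothing about a subpopulation with fewer than $\sqrt n$ records. {\em Can the error of a nonlinear query be made to depend only on the individuals who affect it?}

\subsection{Our contributions}

We measure how many individuals affect a query as follows. Write $c(x\mid Y)=c(Y\cup\{x\})-c(Y)$.

\begin{definition}
A {\em footprint} is a monotone submodular function $c:2^X\to\mathbb R$ with $c(\emptyset)=0$ and $c(\{x\})\le1$ for all $x$. A query $f:2^X\to\mathbb R$ {\em has footprint $c$} if $|f(Y\cup\{x\})-f(Y)|\le c(x\mid Y)$ for all $Y$ and $x$.
\end{definition}

There are two main examples.
\begin{itemize}
\item A {\em subpopulation query} is any sensitivity-1 function of $S\cap P$, for a public set $P\subseteq X$. It has footprint $c(S)=|S\cap P|$. Examples are the total $[0,1]$-valued loss of the best model for $P$, and the distance of $S\cap P$ from having a given property.
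\item A monotone submodular query, normalized as above, is its own footprint. Examples are the number of distinct values among the records that pass a filter, the rank of a set of vectors, and the size of a spanning forest when the records are edges.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $\zeta,\eps,\delta,\beta\in(0,\frac12]$, and let $f_1,\dots,f_m$ be queries with footprints $c_1,\dots,c_m$. There is an $(\eps,\delta)$-differentially private algorithm whose answers $a_i$ satisfy, with probability at least $1-\beta$,
\[|a_i-f_i(S)|\le\zeta\, c_i(S)+L^{O(1/\zeta)}\qquad\text{for all }i.\]
\end{theorem}

For constant $\zeta$ the additive term is polylogarithmic. The exponent $1/\zeta$ may look like an artifact of the proof, but it is necessary.

\begin{theorem}\label{thm:lower}
For every $\zeta\in(0,\frac18]$ there is a constant $C$ such that the following holds for infinitely many $N$. There are $m\le N$ subpopulation queries such that no $(\eps,\delta)$-differentially private algorithm with $\eps,\delta\le(\ln\ln N)^{-C}$ guarantees, with probability $0.9$,
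\[|a_i-f_i(S)|\le\zeta\,|S\cap P_i|+(\ln N)^{\frac1{8\zeta}-1}\qquad\text{for all }i.\]
\end{theorem}

Taking $\eps=\delta=(\ln\ln N)^{-C}$ gives $L=(\ln N)^{1+o(1)}$. The optimal additive term is therefore $L^{\Theta(1/\zeta)}$. In particular, there are no constants $\gamma,C'>0$ for which error $|S\cap P_i|^{1-\gamma}L^{C'}$ is always achievable, because this quantity is at most $\zeta|S\cap P_i|+(L^{C'}/\zeta)^{1/\gamma}$ for every $\zeta$. Nonlinearity alone and overlap alone each permit square-root error. Together they rule out every polynomial saving.

\begin{remark}
Our algorithm receives all queries in advance and is not computationally efficient. The lower bound needs a slowly vanishing $\eps$, and its queries are not submodular. We leave open the adaptive setting, and the best dependence on $\zeta$ for submodular queries.
\end{remark}

\subsubsection{Our algorithm}

Suppose that each query is affected by about $t$ records, and let $H$ be a set of $u$ heavily used records. \texttt{ThresholdMonitor} would eventually delete them. We instead {\em replace} them by a public set $D$ such that $f_i(D\cup(S\setminus H))\approx f_i(S)$. Such a set can be learned from about $uL$ sampled queries. The privacy losses of sampling add up in squares, so a record of $H$ can afford to appear in about $t^2$ of the samples. We then continue with a larger and more lightly used set, until no real record remains.

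\medskip\noindent{\bf First challenge.} {\em The set $D$ must fit the records outside $H$, so publishing it leaks information about them.}

\smallskip\noindent{\bf Resolution.} Those records can afford only about $t$ samples each. Moving the ones that exceed this bound into $H$ does not help, since a larger $H$ needs more samples. We therefore sort the records into levels by usage and leave out every $K$th level. The levels between two gaps form $H$, and the next gap separates $H$ from records that are light enough. This gives relative error $O(1/K)$ and additive error $L^{O(K)}$.

\medskip\noindent{\bf Second challenge.} {\em Usage is not known in advance. A record that exhausts its budget in the middle of the learning process can make many queries look wrong.}

\smallskip\noindent{\bf Resolution.} We test queries through upper and lower envelopes that move apart when records are deleted. A deletion then never creates evidence of an error. An exhausted record is moved to a heavier level for the next attempt. This can happen to it only $O(\log N)$ times, so for each query most attempts succeed.

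\subsubsection{Our lower bound}

We encode a secret so that each short piece of it can be read from one subpopulation, even after some of its records are corrupted. At the same time, flipping a random bit of the secret is hardly more visible to a private algorithm than changing one record. The subpopulations are the root-to-leaf paths of a tree with depth $\Theta(1/\zeta)$ and branching $B\approx\ln N$. At each level, a Hadamard rotation multiplies Hamming distances by $\sqrt B$ and nearly preserves the average privacy loss.

\subsection{Related work}

The closest works are~\cite{KMS} and~\cite{PREM}. We use the counters of the former, and the main theorem of the latter as a subroutine. Paying only for selected queries goes back to~\cite{GLMRT,HR} and was developed further in~\cite{CL,GKKMS}. Lemma~\ref{lem:step} is an estimate of this type. Other forms of individual accounting and of composition under overlap appear in~\cite{FZ,Smith}. Their costs grow with the number of queries that charge a record. Aamand, Chen and Silwal~\cite{ACS} use multiplicative error to avoid additive lower bounds for distinct counts in streams. Gupta et al.~\cite{GHRU} release functions that are submodular in the description of the query, whereas ours are submodular in the data.

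Our learning step adapts boosting for queries~\cite{DRV}. The need to protect both $H$ and its context resembles analyst privacy~\cite{DNV}. We also borrow Clarkson's reweighting~\cite{Cla}, Baker's shifting~\cite{Bak}, and sample-and-prune~\cite{KMVV}. The lower bound is a reconstruction attack~\cite{DN,DY}. It uses random Fourier features~\cite{RR}, a cascade of checksums in the spirit of~\cite{Spi}, and the distance amplification of~\cite{ABNNR}.

\section{Preliminaries}

\paragraph{Notation.}
We assume $N\ge2$, so that $L>4$. Let $d=\lceil\log_2N\rceil$ and $\psi(s)=\min\{1,\max\{0,s\}\}$. A footprint is {\em linear} if it has the form $\ell(Y)=\sum_{x\in Y}\ell(x)$. After subtracting $f_i(\emptyset)$ we may assume that $|f_i|\le N$.

An algorithm runs {\em at share $1/\omega$} if it is $(\eps/\omega,\delta/\omega)$-differentially private and its accuracy guarantee fails with probability at most $\beta/\omega$. Shares add up under adaptive composition. An exponent $O(1)$ in the conclusion of a lemma depends only on such exponents in its hypotheses. In our applications they are all absolute constants.

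\paragraph{Linear queries with relative error.}

\begin{theorem}[{\cite[Theorem 3.1]{PREM}}]
Let $\eps\in(0,1]$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,\frac12)$. Consider $M$ counting queries on databases of $n$ records from $X$, where neighbors differ by replacing a record. There is an $(\eps,\delta)$-differentially private algorithm that, with probability $1-\beta$, answers every query $f$ within $\zeta f(S)+\alpha$. Here $\alpha=\tilde O\big(\frac1{\zeta\eps}(\log n\log\frac1\delta)^{3/2}\sqrt{\log|X|}\log\frac M\beta\big)$, and $\tilde O(s)$ means $s\cdot\mathrm{polylog}(s)$.
\end{theorem}

\begin{corollary}\label{cor:linear}
Let $\gamma\le1$, and let $\omega$, $1/\gamma$ and $\ln\ln(3M)$ be at most $L^{O(1)}$. Given $M$ linear footprints $\ell$, one can compute at share $1/\omega$ estimates with $\ell(S)\le\hat\ell\le(1+\gamma)\ell(S)+L^{O(1)}\ln(3M)$.
\end{corollary}

\begin{proof}
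Pad $S$ to $N$ records with a dummy point. Each $\ell$ is pointwise within $1/N$ of the average of the $N$ predicates ``$\ell(x)\ge k/N$'', $k\in[N]$. Answer these with $\zeta=\gamma/3$, let $e$ be the average answer, and output $1+(e+\alpha)/(1-\zeta)$.
\end{proof}

\paragraph{Two inequalities.}
The first lemma follows from Markov's inequality, since $\E e^{\xi}\le e^{2\E\xi}$ and $\E e^{-\xi}\le e^{-\E\xi/2}$ for $\xi\in[0,1]$. The second is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mart}
Let $\Sigma$ be the sum of a finite adapted sequence of $[0,1]$-valued variables, and let $\Sigma'$ be the sum of their conditional expectations. Each of the bounds $\Sigma\le2\Sigma'+y$ and $\Sigma'\le2(\Sigma+y)$ fails with probability at most $e^{-y}$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $0<q,q'\le\frac12$ and $|\ln(q/q')|\le\Delta$. If $\theta\ge1$ and $\theta\Delta\le\frac1{20}$, then
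\[q\Big(\frac q{q'}\Big)^\theta e^{-20\theta^2\Delta^2}+(1-q)\Big(\frac{1-q}{1-q'}\Big)^\theta\le1.\]
\end{lemma}

\section{Algorithm \texttt{Sweep} and its Analysis}

In this section every query has a linear footprint of bounded size. Section~\ref{sec:sub} removes this assumption.

\begin{theorem}\label{thm:sweep}
Let $K\ge3$ be odd, and let $K,\kappa,\omega\in[1,L^{O(1)}]$. There is $t_0=L^{O(K)}$ such that the following holds for every $t\ge t_0$. Suppose that each $f_i$ satisfies $|f_i|\le N$ and has both a footprint $c_i$ and a linear footprint $\ell_i$. Then \texttt{Sweep} is $(\eps/\omega,\delta/\omega)$-differentially private. If $\ell_i(S)\le t$ for all $i$, then with probability at least $1-\beta/\omega$,
\[|a_i-f_i(S)|\le2c_i(S)/K+t/\kappa\qquad\text{for all }i.\]
\end{theorem}

The algorithm relies on a subroutine, \texttt{Substitute}, which is specified in Section~\ref{sec:subst}. It receives disjoint public sets $H,Q\subseteq X$, an integer $u\in[N]$, and queries $g_i$ with $|g_i|\le N$ and footprints $\ell_i$. It returns new queries $g_i'$ with the same two properties, together with a set $E\subseteq H\cup Q$ of {\em exhausted} points.

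\begin{lemma}\label{lem:subst}
Let $\omega,t/\mu\in[1,L^{O(1)}]$. There is $\lambda=L^{O(1)}$, depending on $t$ and $\mu$ only through their ratio, such that the following holds whenever $k:=\mu/\lambda\ge1$. \texttt{Substitute} is $(\eps/\omega,\delta/\omega)$-differentially private. If $|S\cap H|\le u$ and $\ell_i(S)\le t$ for all $i$, then with probability at least $1-\beta/\omega$:
\begin{enumerate}
\item[(a)] $|S\cap E\cap Q|\le\lambda ut/k$ and $|S\cap E\cap H|\le\lambda ut/k^2$.
\item[(b)] Every $i$ with $\ell_i(S\cap E)\le\mu/4$ satisfies $|g_i'(S\cap Q)-g_i(S\cap(H\cup Q))|\le6\mu$.
\end{enumerate}
\end{lemma}

We first derive the theorem from the lemma. Set $\mu=t/(6(d+1)\kappa)$, let $R$ be the least odd integer greater than $8dt/\mu$, and put $n_0=RK(d+1)$. Take $\lambda$ and $k$ from Lemma~\ref{lem:subst} for share $1/(\omega n_0)$, and set $W=\lceil2n_0\lambda t/k\rceil$. The numbers $R,n_0,\lambda,W$ are $L^{O(1)}$ and do not depend on $t$. We can therefore choose $t_0=L^{O(K)}$ so that $t\ge t_0$ implies $k\ge W^{K+1}$. Part~(a) then gives
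\begin{equation}\label{eq:counts}
|S\cap E\cap Q|\le\frac{uW}{2n_0},\qquad|S\cap E\cap H|\le\frac{uW^{-K}}{2n_0}.
\end{equation}

\medskip\noindent{\bf Algorithm \texttt{Sweep}.}
Give every $x\in X$ the level $d$. Then run $R$ epochs, each as follows.
\begin{enumerate}
\item For each shift $s\in\{0,\dots,K-1\}$:
\begin{enumerate}
\item Let $G_s$ be the set of points whose level is congruent to $s$ modulo $K$. A {\em window} is a maximal interval of $\{0,\dots,d\}$ that contains no such level. Set $g_i=f_i$.
\item Go over the windows $[z_0,z_1]$ in increasing order. Let $H$ be the set of points with level in the window, and let $Q$ be the set of points outside $G_s$ with level above $z_1$. Call \texttt{Substitute} with $u=\min\{N,W^{z_1}\}$, and replace each $g_i$ by $g_i'$.
\item Record $g_i(\emptyset)$ for every $i$.
\end{enumerate}
\item The epoch's estimate for query $i$ is the median of its $K$ recorded values.
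\item Decrease by one the level of every point of positive level that was exhausted in some call of this epoch.
\end{enumerate}
The output $a_i$ is the median of the $R$ estimates for query $i$.

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
The database is accessed only in at most $n_0$ calls to \texttt{Substitute}, so privacy follows by composition.

For accuracy, we claim that as long as no call has failed, at most $W^z$ records of $S$ have level at most $z$, for every $z$. This supplies the hypothesis $|S\cap H|\le u$ of each subsequent call. The claim is trivial for $z=d$. For $z<d$, every such record was moved from level $z+1$ to level $z$ because it was exhausted in some call, say with window $[z_0,z_1]$.
\begin{itemize}
\item If the record was in $Q$, then $z+1\ge z_1+2$, because a gap follows the window. Hence $u\le W^{z-1}$.
\item If the record was in $H$, then $z+1\ge z_0\ge z_1-K+2$. Hence $u\le W^{z+K-1}$.
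\end{itemize}
By~\eqref{eq:counts}, each call accounts for at most $W^z/n_0$ such records, and the claim follows. So with probability at least $1-\beta/\omega$ no call fails, and we assume this from now on.

A point of level $0$ is never in $Q$. If it is in $H$, then $u\le W^{K-2}$, and~\eqref{eq:counts} shows that no record of $S\cap H$ is exhausted. Consequently each record of $S$ is exhausted in at most $d$ epochs.

Fix $i$. Call an epoch {\em good} if the records of $S$ exhausted in it have total $\ell_i$-weight at most $\mu/4$. These weights sum to at most $dt$ over all epochs. At most $4dt/\mu<R/2$ epochs are therefore not good.

Consider a shift $s$ in a good epoch. The first call has $H\cup Q=X\setminus G_s$. The set $Q$ of each call is the set $H\cup Q$ of the next, and the last call has $Q=\emptyset$. By part~(b), the recorded value is within $6\mu(d+1)=t/\kappa$ of $f_i(S\setminus G_s)$. Since the sets $G_s$ partition $X$, submodularity gives
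\[\sum_s|f_i(S)-f_i(S\setminus G_s)|\le\sum_s\big(c_i(S)-c_i(S\setminus G_s)\big)\le c_i(S).\]
Fewer than $K/2$ terms on the left exceed $2c_i(S)/K$. So the estimate of every good epoch has the stated accuracy, and hence so does the median over all epochs.
\end{proof}

\subsection{Algorithm \texttt{Substitute} and the proof of Lemma~\ref{lem:subst}}\label{sec:subst}

Write $A=H\cup Q$ and $(\eps_0,\delta_0,\beta_0)=(\eps,\delta,\beta)/(5\omega)$. A {\em constraint} is a triple $j=(i,\sigma,v)$, where $\sigma=\pm1$ and $v\in[-N,N]$ is an integer. There are $m'=2m(2N+1)$ constraints. Put $F_j=\sigma g_i-v$ and $\ell_j=\ell_i$. We regard $j$ as the assertion that $F_j(S\cap A)\le0$.

Let $T=\Theta(\ln(mN/\beta_0))$ be odd, and let $y=u\ln(N+1)+\ln(T/\beta_0)$. Choose the constant in $T$ large enough that
\begin{equation}\label{eq:T}
T2^{-T}\le\beta_0\qquad\text{and}\qquad\log_2(4Tym')+1<T/2.
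\end{equation}
Let $\theta=2\ln(1/\delta_0)/\eps_0$. Choose $\lambda=L^{O(1)}$ to be at least $120T\theta$, at least $9T^2y/u$ for every $u$, and large enough for Step~1 below.

\medskip\noindent{\bf Algorithm \texttt{Substitute}.}
\begin{enumerate}
\item Use Corollary~\ref{cor:linear}, at share $1/(5\omega)$ and with $\gamma=\mu/(4t)$, to obtain estimates $\hat\ell_i^A$ and $\hat\ell_i^Q$ of $\ell_i(S\cap A)$ and $\ell_i(S\cap Q)$. When this step succeeds, they are overestimates by at most $\mu/2$. For $j=(i,\sigma,v)$, $Z\subseteq A$ and $D\subseteq X$, define
\begin{align*}
\up_j(Z)&=F_j(S\cap Z)+\hat\ell_i^A-\ell_i(S\cap Z),\\
\low_j(D,Z)&=F_j(D\cup(S\cap Q\cap Z))-\hat\ell_i^Q+\ell_i(S\cap Q\cap Z).
\end{align*}
\item Set $Z=A$. Give every point a counter, initially $0$. Points of $Q$ have budget $k$, and points of $H$ have budget $k^2$. Form a list containing $2^{T+1}$ copies of every constraint.
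\item For rounds $r=1,\dots,T$:
\begin{enumerate}
\item Go through the list. Select the current item $j$ with probability
\[q=\frac{2^{\,e}}{m'2^{T+1}},\qquad e=\sum_{r'<r}\psi\Big(\frac{\low_j(D_{r'},Z)}\mu-3\Big)-2T\psi\Big(\frac{\up_j(Z)}\mu-1\Big).\]
If it is selected, record the pair $(j,Z)$. Then add $\ell_j(x)$ to the counter of every $x$, and remove from $Z$ all points whose counter has reached their budget.
\item Let $\mathrm{score}(D)=\sum\psi(\low_j(D,Z')/\mu-2)$, where the sum is over the pairs $(j,Z')$ recorded in this round. Among the sets $D\subseteq X$ with $|D|\le u$, choose $D_r$ with probability proportional to $e^{-\mathrm{score}(D)}$. This is the exponential mechanism~\cite{MT}.
\end{enumerate}
\item Output $E=A\setminus Z$ and the queries $g_i'(Y)=\mathrm{median}_r\,g_i(D_r\cup Y)$.
\end{enumerate}
Note that $0<q\le\frac12$. Medians preserve both the footprint $\ell_i$ and the bound $N$.

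\paragraph{Privacy.}
Fix the outcome of Step~1. The remaining transcript consists of the selection bits and the sets $D_r$. It determines $Z$ at all times, and it determines the output. Let $S,S'$ differ in the point $x$. Then $\up_j$ and $\low_j$ differ between the two databases by at most $2\ell_j(x)$ while $x\in Z$, and they do not differ when $x\notin Z$. Moreover, $\low_j$ differs only if $x\in Q$. Along every transcript, the sum of $\ell_j(x)$ over the items selected while $x\in Z$ is at most the budget of $x$ plus one.

It follows that the score differences of all rounds add up to at most $2(k+1)/\mu\le4/\lambda$. So the choices of $D_1,\dots,D_T$ contribute at most $8/\lambda\le\eps_0$ to the log-likelihood ratio.

Let $\Gamma$ be the contribution of the selection bits. At each item, $\ln q$ differs by at most $\Delta$, where $\Delta=6T\ell_j(x)/\mu$ if $x\in Z$ and $\Delta=0$ otherwise. We have $\theta\Delta\le\frac1{20}$, and
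\[\sum_{\text{selected}}\Delta^2\le36T^2(k^2+1)/\mu^2\le72T^2/\lambda^2.\]
By Lemma~\ref{lem:step}, the running value of $\exp(\theta\Gamma-20\theta^2\sum_{\text{selected}}\Delta^2)$ is a supermartingale under $S$. Hence $\E e^{\theta\Gamma}\le e^{0.1}\le1/\delta_0$, and $\Pr[\Gamma>\eps_0]\le e^{-\theta\eps_0}/\delta_0=\delta_0$. Including Step~1, the algorithm is $(3\eps_0,2\delta_0)$-differentially private.

\paragraph{The envelopes.}
Since $F_j$ has footprint $\ell_j$, removing points from $Z$ can only increase $\up_j(Z)$ and decrease $\low_j(D,Z)$. Assume that Step~1 succeeds, and let $\tau_j=2\ell_j(S\cap E)+\mu/2$. At all times,
\begin{align}
F_j(S\cap A)&\le\up_j(Z)\le F_j(S\cap A)+\tau_j,\label{eq:up}\\
F_j(D\cup(S\cap Q))-\tau_j&\le\low_j(D,Z)\le F_j(D\cup(S\cap Q)).\label{eq:low}
\end{align}

\paragraph{The total selection probability stays small.}
Let $\Phi_r$ be the sum of the probabilities $q$ used in round $r$. Say that an item {\em refutes} $D$ if $\low_j(D,Z)>3\mu$ at the moment it is examined. We use three events, each of which fails with probability at most $\beta_0$.
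\begin{enumerate}
\item[(i)] No item is selected while $\up_j(Z)\ge2\mu$. Such items have $e\le-T$, so their total probability is at most $T2^{-T}$.
\item[(ii)] In every round, $\mathrm{score}(D_r)$ exceeds the minimum score by at most $y$. This holds because there are at most $(N+1)^u$ candidate sets.
\item[(iii)] In every round and for every candidate $D$, the items that refute $D$ have total probability at most $2(\mathrm{score}(D)+y)$. Indeed, each selected item that refutes $D$ adds $1$ to its score. Whether an item refutes $D$ is determined before its bit is drawn, so Lemma~\ref{lem:mart} and a union bound apply.
\end{enumerate}
The set $S\cap H$ is a candidate. By~\eqref{eq:up} and~\eqref{eq:low}, we have $\low_j(S\cap H,Z)\le F_j(S\cap A)\le\up_j(Z)$. By~(i), this candidate has score zero. Then (ii) and~(iii) show that the items refuting $D_r$ in round $r$ have total probability at most $4y$.

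Now compare an item in rounds $r$ and $r+1$. The set $Z$ only shrinks, so none of the old terms of $e$ increases. The new term is at most $1$, and it vanishes unless the item refuted $D_r$ in round $r$. Thus $\Phi_{r+1}\le\Phi_r+4y$. Since $\Phi_1\le1$, we get $\Phi_r\le4Ty$ for all $r\le T$.

\paragraph{Part (a).}
By Lemma~\ref{lem:mart}, except with probability $\beta_0$, at most $9T^2y\le\lambda u$ items are selected in total. Each of them adds at most $t$ to the sum of the counters over $S$. An exhausted point has a counter at least as large as its budget, which gives~(a).

\paragraph{Part (b).}
Let $\ell_i(S\cap E)\le\mu/4$ and $\sigma=\pm1$, and take $j=(i,\sigma,\lceil\sigma g_i(S\cap A)\rceil)$. Then $\tau_j\le\mu$, and~\eqref{eq:up} gives $\up_j(Z)\le\mu$ throughout. Let $n_j$ be the number of rounds $r<T$ with $F_j(D_r\cup(S\cap Q))\ge5\mu$. By~\eqref{eq:low}, every copy of $j$ has $e\ge n_j$ in round $T$. Hence $2^{n_j}/m'\le\Phi_T\le4Ty$, and~\eqref{eq:T} gives $n_j+1<T/2$. Taking the median yields $\sigma g_i'(S\cap Q)\le\sigma g_i(S\cap A)+1+5\mu$. Using both signs proves~(b).

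The five failure events have total probability at most $5\beta_0=\beta/\omega$. This proves Lemma~\ref{lem:subst}.\qed

\section{Submodular Footprints}\label{sec:sub}

A submodular query can be sensitive to every record of $S$ even when its value is small. We show that adding a suitable public set to its argument barely changes its value and leaves it with a small linear footprint.

\begin{lemma}\label{lem:lin}
Let $1/\zeta\le L$. There is $\Lambda_2=L^{O(1)}$ such that one can compute, at share $1/2$, sets $B_i\subseteq X$ satisfying
\[\sum_{x\in B_i}c_i(x\mid S)\le\frac\zeta4(c_i(S)+1)+\ln\frac{4m}\beta,\qquad\sum_{x\in S}c_i(x\mid B_i)\le\Lambda_2(c_i(S)+1).\]
\end{lemma}

\begin{proof}
For $k\in[d]$ and $B\subseteq X$, let $\phi_{i,k,B}(Y)$ count the points $x\in Y$ with $c_i(x\mid B)>2^{-k}$. Split these counting queries into $O(d)$ groups according to $\lceil\log_2(|B|+1)\rceil$. The group containing $B$ has at most $md(N+1)^{2|B|+2}$ queries. Apply Corollary~\ref{cor:linear} to each group with $\gamma=1$, at total share $1/4$. Let $\hat S\subseteq X$ be any set for which all the estimates meet the stated guarantee, and let it be arbitrary if there is none. On success $S$ is such a set, so for some $1\le\Lambda\le L^{O(1)}$ every $\phi=\phi_{i,k,B}$ satisfies
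\begin{equation}\label{eq:syn}
\phi(\hat S)\le2\phi(S)+\Lambda(|B|+1),\qquad\phi(S)\le2\phi(\hat S)+\Lambda(|B|+1).
\end{equation}
The rest of the construction uses only $\hat S$. Fix $i$ and omit it from the notation. Put $s=c(S)+1$ and $\hat s=c(\hat S)+1$. We use the following bound, which holds for every $h:X\to[0,1]$ and $Y\subseteq X$:
\begin{equation}\label{eq:layer}
\sum_{x\in Y}h(x)\le1+\sum_{k=1}^d2^{1-k}\,|\{x\in Y:h(x)>2^{-k}\}|.
\end{equation}

For each $k$, greedily adding points of marginal value above $2^{-k}$ gives a set $B\subseteq S$ with $|B|\le2^kc(S)$ and $\phi_{k,B}(S)=0$. Since $c(x\mid S)\le c(x\mid B)$, inequality~\eqref{eq:syn} shows that at most $\Lambda(2^kc(S)+1)$ points of $\hat S$ have $c(x\mid S)>2^{-k}$. With $\Lambda_1=3d\Lambda$, inequality~\eqref{eq:layer} gives
\[\sum_{x\in\hat S}c(x\mid S)\le\Lambda_1s,\qquad\text{and hence}\qquad\hat s\le2\Lambda_1s.\]

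Let $M=8\Lambda_1/\zeta$. Start from $B=\emptyset$ and run phases $k=1,\dots,d$. In phase $k$, as long as $\phi_{k,B}(\hat S)>M2^k\hat s$, add to $B$ a uniformly random point among those counted by $\phi_{k,B}(\hat S)$. A step of phase $k$ raises $c(B)$ by more than $2^{-k}$. So the sum of $2^{-k}$ over all steps is at most $\hat s$, and $|B|\le2^k\hat s$ at the end of phase $k$.

For a point $x$ added in phase $k$, the conditional expectation of $c(x\mid S)$ is at most $\Lambda_1s/(M2^k\hat s)$. These expectations sum to at most $\zeta s/8$. Lemma~\ref{lem:mart} gives the first bound of the lemma, except with probability $\beta/(4m)$.

At the end of phase $k$, inequality~\eqref{eq:syn} gives $\phi_{k,B}(S)\le2(M+\Lambda)2^k\hat s$, and this count cannot increase later. By~\eqref{eq:layer}, the final set satisfies $\sum_{x\in S}c(x\mid B)\le1+4d(M+\Lambda)\hat s\le L^{O(1)}s$.
\end{proof}

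\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $1/\zeta>L$, then $L^{1/\zeta}\ge N$ and the answers $a_i=0$ suffice. Otherwise, apply Lemma~\ref{lem:lin} and define $f_i'(Y)=f_i(B_i\cup Y)$. By submodularity, $f_i'$ has both the footprint $c_i$ and the linear footprint $\ell_i(x)=c_i(x\mid B_i)$. Moreover, $|f_i'(S)-f_i(S)|\le\sum_{x\in B_i}c_i(x\mid S)$.

At share $1/4$, compute estimates $\ell_i(S)\le\hat\ell_i\le2\ell_i(S)+L^{O(1)}$. Let $K$ be the least odd integer that is at least $4/\zeta$. Take $t_0$ from Theorem~\ref{thm:sweep} with $\kappa=16\Lambda_2/\zeta$ and $\omega=4(d+1)$. Assign query $i$ to the least $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t\ge\min\{\hat\ell_i,N\}$. Run \texttt{Sweep} on the queries $f_i'$ of each of the at most $d+1$ classes. The shares add up to at most $1$.

The class of query $i$ has $\ell_i(S)\le t\le4\Lambda_2(c_i(S)+1)+L^{O(K)}$. So $t/\kappa\le\frac\zeta4c_i(S)+L^{O(K)}$. Adding the error $2c_i(S)/K\le\frac\zeta2c_i(S)$ and the error from Lemma~\ref{lem:lin} gives the theorem.
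\end{proof}

As an application, any estimator that tolerates a small fraction of corrupted records can be run privately on all subpopulations at once. The proof uses the inverse sensitivity scores of~\cite{AD}.

\begin{corollary}
Let $\varphi_i:2^{P_i}\to\mathcal Y$, $i\in[m]$, be arbitrary functions into a finite set, and define $L$ with $m|\mathcal Y|$ in place of $m$. There is an $(\eps,\delta)$-differentially private algorithm that, with probability $1-\beta$, outputs for every $i$ a value $\varphi_i(Y_i)$, where $Y_i$ differs from $S\cap P_i$ in at most $\zeta|S\cap P_i|+L^{O(1/\zeta)}$ records.
\end{corollary}

\begin{proof}
For $v$ in the range of $\varphi_i$, the distance from $S\cap P_i$ to $\varphi_i^{-1}(v)$ is a subpopulation query. Answer all these queries with parameter $\zeta/2$. For each $i$, output the value $v$ with the smallest answer.
\end{proof}

\section{The Lower Bound}

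In this section we prove Theorem~\ref{thm:lower}, using fresh notation. Fix $h=\lfloor1/(4\zeta)\rfloor-1\ge1$. Hidden constants may depend on $h$. Let $b$ be a large integer, and put
\[B=4^b,\qquad D_j=2^jb^3,\qquad t=D_{hb}=b^3B^{h/2}.\]
Consider the complete $B$-ary tree of height $h$, whose leaves have height $0$. An {\em array} consists of a string $z_\nu\in\{0,1\}^k$ for every node $\nu$ of one fixed height. Every length $k$ below is $e^{O(b)}$.

\subsection{The encoder}

For $b^3\le D\le k$ and $r=b^2D$, fix a matrix $A\in\mathbb R^{r\times k}$ with the following properties.
\begin{enumerate}
\item[(A1)] If $v$ has at most $D$ nonzero entries, then $\|Av\|_2\le2b\|v\|_2$.
\item[(A2)] If $v\in\{0,\pm1\}^k$ has between $D$ and $3D$ nonzero entries, then at least $r/2$ entries $g$ of $Av$ satisfy $|e^{\mathrm ig}-1|\ge\frac14$.
\end{enumerate}
Independent Gaussian entries of variance $1/D$ give such a matrix. For a fixed support, (A1) fails with probability $e^{-\Omega(r)}$ by the standard bound on the norm of a Gaussian matrix. For a fixed $v$ in (A2), the entries of $Av$ are independent centered Gaussians with variance in $[1,3]$. Each satisfies the inequality with probability at least $\frac34$, so (A2) also fails with probability $e^{-\Omega(r)}$. The union bound is over only $e^{O(bD)}$ cases.

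Define $w(v)=(\cos(Av),\sin(Av))\in[-1,1]^{2r}$, with the functions applied entrywise. Fix a smooth 1-Lipschitz map $\chi:\mathbb R\to[-1,1]$ that is the identity on $[-\frac12,\frac12]$.

\medskip\noindent{\bf Algorithm $\Enc_j(z)$.} The input is an array of strings of length $k$. Let $D=D_j$.
\begin{enumerate}
\item If $D\ge t$ or $D>k$, output $z$ and stop.
\item Put each coordinate of the array into a set $Z$ of {\em decoys}, independently with probability $\rho=D/(bk)$. Obtain $z^*$ from $z$ by flipping the decoys. Obtain $\tilde z$ from $z$ by replacing the decoys with independent uniform numbers in $[0,1]$.
\item Let $U$ be the orthogonal $B\times B$ Hadamard matrix with its columns multiplied by random signs. For each node at the next height and each $a\in[2r]$, apply $U$ to the vector $(w(\tilde z_\nu)_a)_\nu$ indexed by the children of that node. For every entry $v$ of the result, draw $b^4$ independent bits with mean $\frac12+\frac14\chi(v/b)$. The $2rBb^4$ bits drawn at a node form its string in a new array $y$.
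\item Output all the arrays that are output by $\Enc_{j+1}(z^*)$ and by $\Enc_{j+b}(y)$.
\end{enumerate}

We run $\Enc_0$ on an array at the leaves with strings of length $4b^3$. The shape of the recursion does not depend on the input or on the coins. An invocation at height $e$ has $j\ge eb$, so Step~3 is never reached at the root. A chain of invocations takes at most $h$ steps of the form $j\to j+b$ and at most $hb$ steps of the form $j\to j+1$. Hence there are $b^{O(1)}$ invocations. Every output string has length at most $2b^6Bt$.

Given $y$, define estimates $\hat w_\nu$ by replacing each group of $b^4$ bits with $4b(\text{average}-\frac12)$ and applying $U^\top$. Call a run {\em regular} if, in every invocation and at every node $\nu$, there are at most $2D/b$ decoys and $\|\hat w_\nu-w(\tilde z_\nu)\|_\infty\le\frac1{100}$.

For every input, the run is regular with probability $1-o(1)$ over the signs and the other coins. To see this, note that there are $e^{O(b)}$ relevant events, and that each of the following fails with probability $e^{-\Omega(b^2)}$.
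\begin{itemize}
\item The bound on the decoys at a node holds by Chernoff's inequality, since their mean is $D/b\ge b^2$.
\item An entry in Step~3 satisfies $|v|\le b/2$ by Hoeffding's inequality over the signs.
\item Given these bounds on $v$, an entry of $\hat w_\nu$ is unbiased. It is a sum of independent terms whose squared ranges add up to $16/b^2$, so Hoeffding's inequality applies again.
\end{itemize}
We now fix all the signs so that, for a uniformly random input, the run is regular with probability at least $0.99$.

\begin{lemma}[Distances grow]\label{lem:sep}
Consider regular runs of an invocation $\Enc_j$ on $z$ and on $z'$. Suppose that $z_\nu$ and $z'_\nu$ differ in at least $D_j$ positions. Then, in some output array, the two strings at $\nu$ or at an ancestor of $\nu$ differ in at least $t$ positions.
\end{lemma}

\begin{proof}
We use induction on the recursion. If the invocation stops in Step~1, the hypothesis forces $D_j\ge t$ and we are done. If the distance exceeds $3D$, then the strings $z^*_\nu$ of the two runs are at distance at least $3D-4D/b\ge D_{j+1}$, and induction applies.

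Otherwise (A2) gives $\|w(z_\nu)-w(z'_\nu)\|_1\ge r/8$. By (A1), in each run the decoys change $w$ by at most $\sqrt{2r}\cdot2b\sqrt{2D/b}=4r/\sqrt b$ in the $\ell_1$ norm. By regularity, the estimation changes it by at most $r/50$. Hence $\|\hat w_\nu-\hat w'_\nu\|_1\ge r/16$. One bit of the parent's string changes a single entry of $\hat w_\nu$, by $4/(b^3\sqrt B)$. The parent's strings therefore differ in at least $rb^3\sqrt B/64\ge D_{j+b}$ positions, and induction applies again.
\end{proof}

For distributions on a finite set, let $\Hel(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Recall that $\Hel^2$ is jointly convex, and that $\mathrm{TV}\le\Hel\le\sqrt{2\,\mathrm{TV}}$, where TV is the total variation distance. A randomized map on bit strings is {\em $\eta$-stable} if flipping any one input bit changes its output distribution by at most $\eta$ in $\Hel$. For a randomized map $M$ on arrays, define
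\[\avg(M)=\max_z\Big(\E_x\,\Hel^2\big(M(z),M(z\oplus e_x)\big)\Big)^{1/2},\]
where $x$ is a uniformly random coordinate of the array and $z\oplus e_x$ is $z$ with that coordinate flipped.

\begin{lemma}[Average sensitivity stays small]\label{lem:avg}
If $M$ is $\eta$-stable, then $\avg(M\circ\Enc_0)\le b^{O(1)}\eta$.
\end{lemma}

\begin{proof}
We prove by induction that every invocation has a constant $C$ such that $\avg(M\circ\Enc_j)\le C\eta$ for all $\eta$-stable $M$. For an invocation that stops in Step~1 we take $C=1$. Otherwise we show that $C=C_1+3b^6C_2$ works, where $C_1$ and $C_2$ are the constants of the two recursive calls. The bounds on the shape of the recursion then give $C=b^{O(1)}$ for $\Enc_0$.

Let $M^*(z^*,y)=M(\Enc_{j+1}(z^*),\Enc_{j+b}(y))$. Mixtures of $\eta$-stable maps are $\eta$-stable. By induction, $\avg(M^*(\cdot,y))\le C_1\eta$ for every $y$, and $\avg(M^*(z^*,\cdot))\le C_2\eta$ for every $z^*$. Let $I$ be the number of strings in $z$. Then $z$ has $n=Ik$ coordinates and $y$ has $n'=2Ib^6D$ coordinates.

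\medskip\noindent{\em Derivatives in the means.}
For $p\in[\frac14,\frac34]^{n'}$, let $\Psi(z^*,p)$ be the entrywise square root of the distribution of $M^*(z^*,y)$, where $y$ has independent bits with means $p$. Let $P_0$ and $P_1$ be this distribution conditioned on $y_a=0$ and on $y_a=1$. The unconditioned distribution is at least $(P_0+P_1)/4$. Summing over outcomes,
\[\|\partial_{p_a}\Psi\|_2^2\le\sum\frac{(P_1-P_0)^2}{P_1+P_0}\le2\Hel^2(P_0,P_1)\le2\,\E_y\Hel^2\big(M^*(z^*,y),M^*(z^*,y\oplus e_a)\big).\]
Therefore $\sum_a\|\partial_{p_a}\Psi\|_2^2\le2n'(C_2\eta)^2$ at every point.

\medskip\noindent{\em Derivatives in the decoys.}
Step~3 defines the means as a smooth function $p(\tilde z)$. Write $\partial_x\Psi$ for the derivative of $\Psi(z^*,p(\tilde z))$ with respect to $\tilde z_x$. Let $Z_\nu$ be the set of decoys at $\nu$. Splitting $Z_\nu$ into blocks of size at most $D$ and using (A1), the columns of $A$ indexed by $Z_\nu$ form a matrix of squared operator norm at most $4b^2(1+|Z_\nu|/D)$. The derivative of $(\cos,\sin)$ and the matrix $U$ preserve norms. The map $v\mapsto\frac14\chi(v/b)$, repeated $b^4$ times, multiplies norms by at most $b/4$.

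So the Jacobian of $p$, restricted to the coordinates in $Z$, has squared operator norm at most $b^4(1+\max_\nu|Z_\nu|/D)$. By the tail bound on the decoys, the expectation of this quantity is at most $2b^4$. The chain rule now gives
\begin{equation}\label{eq:decoy}
\E\sum_{x\in Z}\|\partial_x\Psi\|_2^2\le4b^4n'(C_2\eta)^2.
\end{equation}

\medskip\noindent{\em Flipping a bit.}
Couple the runs on $z$ and on $z\oplus e_x$ by using the same set $Z$ and the same uniform numbers. We pass from the first run to the second in two moves.

The first move flips $z^*_x$. For every $Z$ and $\tilde z$, joint convexity bounds the mean over $x$ of its squared Hellinger length by $(C_1\eta)^2$.

The second move is needed only if $x\notin Z$. It slides $\tilde z_x$ from $z_x$ to $1-z_x$, so its squared length is at most $\int_0^1\|\partial_x\Psi\|_2^2\,d\tilde z_x$. The states that it passes through are exactly the states of the run {\em on $z$} with decoy set $Z\cup\{x\}$. Its expected squared length is thus at most $\frac{1-\rho}\rho\,\E[\mathbf 1_{x\in Z}\|\partial_x\Psi\|_2^2]$. By~\eqref{eq:decoy}, the mean of this quantity over $x$ is at most
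\[\frac{4b^4n'}{\rho n}(C_2\eta)^2=8b^{11}(C_2\eta)^2.\]

Joint convexity over the coupling and Minkowski's inequality give $\avg(M\circ\Enc_j)\le C_1\eta+3b^6C_2\eta$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The database.}
At each node, concatenate all the output strings of $\Enc_0$ located there. Pad the results with zeros to a common length $k_1$, where $Bt\le k_1\le Bt\,b^{O(1)}$. Assign each position in $[k_1]$ to $q=\lceil\log_2k_1\rceil+2=O(b)$ independent random bins from $[t]$. The probability that some $t$ positions meet at most $t/2$ bins is at most $k_1^t2^t2^{-qt}\le2^{-t}$. By Chernoff's inequality, with probability $1-o(1)$ each bin receives at most $s=\lceil2qk_1/t\rceil$ positions. Fix an assignment with both properties.

The database has one record for each node and each bin. The record consists of the node, the bin, and the bits of that node's string at the positions of the bin, padded to length $s$. The domain is $X=\{\text{nodes}\}\times[t]\times\{0,1\}^s$. Thus $B\le\ln N\le B\,b^{O(1)}$ and $b=\Theta(\ln\ln N)$. Since $h/2>\frac1{8\zeta}-1$, for large $b$ we have
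\[t/4\ge(\ln N)^{\frac1{8\zeta}-1}.\]

\paragraph{The queries.}
For a leaf $\nu$, let $P_\nu$ consist of the points of $X$ whose node is $\nu$ or an ancestor of $\nu$. For $v\in\{0,1\}^{4b^3}$, define
\[f_{\nu,v}(S)=\min_{S'}|(S\,\triangle\,S')\cap P_\nu|,\]
where $S'$ ranges over the databases produced by regular runs on inputs $z'$ with $z'_\nu=v$. We omit the query if there is no such run. These are subpopulation queries, and there are at most $B^h2^{4b^3}\le N$ of them.

Let $S$ come from a regular run on $z$. Then $|S\cap P_\nu|=(h+1)t$ and $f_{\nu,z_\nu}(S)=0$. If $v$ differs from $z_\nu$ in at least $D_0=b^3$ positions, then Lemma~\ref{lem:sep} and the choice of bins give $f_{\nu,v}(S)>t$.

\paragraph{The attack.}
Suppose that a private algorithm has the accuracy in the theorem. Its error on these databases is at most $\zeta(h+1)t+t/4\le t/2$. For each leaf $\nu$, let $\hat z_\nu$ be the string $v$ with the smallest answer. When the run is regular and the algorithm succeeds, $\hat z_\nu$ agrees with $z_\nu$ in at least three quarters of the positions.

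Let $M$ be the randomized map from the outputs of $\Enc_0$ to $\hat z$. For uniform $z$ and $x$, we have $\Pr[\hat z_x=z_x]\ge0.89\cdot\frac34>0.66$. Hence the output distributions of $M\circ\Enc_0$ on $z$ and on $z\oplus e_x$ have expected total variation distance at least $0.32$. It follows that $\avg(M\circ\Enc_0)\ge0.32$.

On the other hand, flipping one input bit of $M$ replaces at most $q$ records. Adding or removing a record changes the output by at most $2\eps+\delta$ in total variation. So $M$ is $\eta$-stable with $\eta^2=4q(2\eps+\delta)$. Lemma~\ref{lem:avg} now gives $b^{O(1)}\sqrt{\eps+\delta}\ge0.32$. This is false when $\eps,\delta\le(\ln\ln N)^{-C}$ for a sufficiently large constant $C$.\qed

\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app}

We use the inequality $e^z\le1+z+z^2$ for $|z|\le1$. Put $v=\ln(q/q')$ and $w=(q'-q)/(1-q')$, so that $(1-q)/(1-q')=1+w$. Since $q'=qe^{-v}$,
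\[q'-q\le q(-v+\Delta^2),\qquad|q'-q|\le2q\Delta,\qquad|w|\le4q\Delta\le2\Delta.\]
Hence $(1-q)w=(q'-q)(1+w)\le-qv+5q\Delta^2$ and $w^2\le8q\Delta^2$. The second term in the lemma is therefore at most
\[(1-q)(1+\theta w+\theta^2w^2)\le1-q-\theta qv+13\theta^2q\Delta^2.\]
The first term equals $qe^z$ with $z=\theta v-20\theta^2\Delta^2$. Since $|z|\le2\theta\Delta$, it is at most $q(1+\theta v-16\theta^2\Delta^2)$. The two bounds add up to at most $1$.\qed

\end{document}
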